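# The Best Cover-Invariant Lower Bound on the Partition Function Is Uncomputable

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean field and negative tree reweighted belief propagation give lower bounds on the log partition function that remain valid on every finite cover of a model. We show that the best bound with this property cannot be computed when the number of states is part of the input. For each $d\ge3$ we convert a Turing machine into one symmetric, positive pairwise potential. If the machine never halts, loopy belief propagation from uniform messages gives a lower bound on every graph of maximum degree at most $d$. If it halts, that estimate is too large, by any prescribed amount per variable, on some $d$-regular graph. Hence the best lower bound per variable over $d$-regular graphs of girth at least any fixed $g$ cannot be approximated within any additive constant, although the best upper bound over triangle-free $d$-regular graphs has a known closed form. On a fixed connected graph with edge-dependent potentials, the best cover-invariant lower bound is computable exactly when the graph has at most one cycle. The proof is a reduction from the undecidability theorem for subgroup tests of Bowen, Chapman, Lubotzky and Vidick.

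## 1 INTRODUCTION

The log partition function of a graphical model is hard to evaluate, and much of variational inference is concerned with bounding it. Tree reweighted belief propagation (TRBP) obtains upper bounds from Jensen's inequality (Wainwright et al., 2005). Liu and Ihler (2010) reversed that inequality by giving all trees but one a negative weight. Their algorithm, negative TRBP, yields lower bounds and has naïve mean field as a limit. They closed by asking whether such bounds can be tightened further.

These methods share a ceiling. Their bounds hold not only for the given model but also for all of its finite covers, which message passing cannot tell apart from it. The smallest normalized log partition function of a cover is therefore the most that any such method can certify. One might hope to approach it with better weights or stronger inequalities.

For upper bounds, the analogous hope has been realized in a basic case. Place the same symmetric potential on every edge of a triangle-free $d$-regular graph. The best upper bound per variable that holds for all such graphs is attained by the complete bipartite graph $K_{d,d}$ (Galvin and Tetali, 2004; Sah et al., 2020). Sharp lower bounds are known only for special potentials. For instance, loopy belief propagation (BP) gives a lower bound for attractive binary models (Ruozzi, 2012).

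We prove that no general counterpart exists for lower bounds. With the number of states as part of the input, it is undecidable whether BP gives a lower bound on all $d$-regular graphs. This remains so under the promise that BP is either always valid or sometimes wrong by an arbitrarily large amount. As a result, every algorithm that outputs bounds valid on all of these graphs is arbitrarily loose for some potential. The result concerns bounds that hold across a family of graphs. It does not restrict methods that inspect the cycles of the particular graph at hand.

Section 2 sets up notation and states the undecidability theorem that we use. Section 3 states our result. Sections 4 and 5 show how to build potentials whose log partition functions count chosen subgraphs with chosen signs. Section 6 completes the reduction. Section 7 discusses related work, Section 8 derives the consequences, and Section 9 concludes.

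## 2 BACKGROUND

Graphs are finite and simple. We write $n$ for the number of vertices of $G$, $e(F)$ for the number of edges of $F$, and $C_j$ for the cycle of length $j$. A pairwise model on $G$ with positive potentials $\psi_{ij}=\exp\theta_{ij}$ has log partition function

$$\Phi(\theta)=\log\sum_{x\in[q]^n}\ \prod_{ij\in E(G)}\psi_{ij}(x_i,x_j).$$

When every edge carries the same symmetric matrix $\psi$, we write $\Phi_G(\psi)$. We call $\psi$ *balanced* if each of its rows has average one. Uniform messages are then a BP fixed point, with beliefs $1/q$ and $\psi/q^2$. On each edge the energy cancels the mutual information, so the BP estimate of $\Phi_G(\psi)$ is $n\log q$.

### 2.1 BOUNDS AND GRAPH COVERS

An *$N$-cover* of a graph $B$ replaces each vertex by $N$ copies, and each edge by a perfect matching between the copies of its ends. A model $\theta$ on $B$ induces a model $\tilde\theta$ on the cover. A number $\Psi$ is a *cover-invariant lower bound* if $N\Psi\le\Phi(\tilde\theta)$ for all $N$ and all $N$-covers. The best one is

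$$\Phi^-(\theta)=\inf_{N}\ \min_{N\text{-covers}}\ \frac1N\,\Phi(\tilde\theta).$$

Negative TRBP gives such a bound. Its value is $\sum_r w_r\Phi(\theta^r/w_r)$, where $\theta=\sum_r\theta^r$, each $\theta^r$ lives on a spanning tree, and the weights sum to one with only one positive. A spanning tree lifts to $N$ disjoint copies of itself. The reversed Jensen's inequality on the cover therefore gives $N$ times the same value. Naïve mean field is also cover-invariant, since product distributions lift.

### 2.2 SUBGROUP TESTS

A *subgroup test* consists of a finite set $S$, a finite set $\mathcal W$ of elements of the free group on $S$, and a rational function $r:2^{\mathcal W}\to[0,1]$. The *cost* of an action of the free group on a finite nonempty set $X$ is

$$\frac1{|X|}\sum_{x\in X} r\big(\{w\in\mathcal W: x\cdot w=x\}\big).$$

In the terminology of Bowen et al. (2024), $r$ is the probability that a random challenge rejects, and the infimum of the cost is one minus the sofic value. The following theorem underlies their refutation of the Aldous–Lyons conjecture.

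**Theorem 2.1** (Bowen et al., 2024, 2025). *From a Turing machine $\mathcal M$ one can compute a subgroup test and a rational $\lambda>0$ such that the infimum of the cost over finite actions is $0$ if $\mathcal M$ halts, and is at least $\lambda$ otherwise.*

## 3 WHEN IS BP A LOWER BOUND?

**Theorem 3.1.** *Fix integers $d,g\ge3$ and a connected graph $B$ of maximum degree at most $d$ whose cycle lengths have greatest common divisor one. From a Turing machine $\mathcal M$ and a positive integer $K$, one can compute an integer $q$ and a balanced symmetric $q\times q$ matrix $\psi$ with positive rational entries, such that:*

*(a) If $\mathcal M$ does not halt, then $\Phi_G(\psi)\ge n\log q$ for every graph $G$ of maximum degree at most $d$.*

*(b) If $\mathcal M$ halts, then $\Phi_G(\psi)\le n(\log q-K)$ for some finite cover $G$ of $B$ of girth at least $g$.*

The choice $B=K_{d+1}$ makes the graph in (b) $d$-regular.

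Two difficulties separate this from Theorem 2.1. First, a single symmetric potential sees no labels or directions, so an action must be encoded in the shape of $G$. Second, a test must reward some cycles and penalize others, whereas at weak coupling an even cycle can only increase the partition function.

We show that arbitrary rewards and penalties become available on graphs that avoid short even cycles and nearby odd cycles of equal length. We then encode a test within that class. From here through Section 6, $G$ has maximum degree at most $d$.

## 4 LOOP EXPANSION

A *kernel* is a symmetric real function $A$ on $\Omega\times\Omega$, where $\Omega$ is a finite probability space. It is *centered* if $\mathbb E_yA(x,y)=0$ for all $x$. With independent $x_i\in\Omega$, put

$$t(F,A)=\mathbb E\prod_{ij\in E(F)}A(x_i,x_j),\qquad \Lambda_G(A)=\log t(G,1+A),$$

the latter for $\|A\|_\infty<1$. Tensor products satisfy $t(F,A\otimes U)=t(F,A)\,t(F,U)$.

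A *loop* is a connected graph with all degrees between $2$ and $d$. Let $N_F(G)$ be the number of subgraphs of $G$ isomorphic to $F$. For a vector $a$ indexed by isomorphism classes of loops, set

$$a[G]=\sum_F a_FN_F(G),\qquad \|a\|=\sum_k(4d^2)^k\max_{e(F)=k}|a_F|.$$

Let $\mathcal B$ be the Banach space of vectors of finite norm. Finitely supported vectors are dense in it.

We often use the fact that at most $d^{2k}$ connected sets of $k$ edges touch a given vertex. Indeed, each such set is traced by a closed walk of length $2k$ from that vertex.

**Lemma 4.1.** *Let $A$ be centered with $\|A\|_\infty\le\epsilon_0=1/(192d^4)$. For a loop $F$ with $k$ edges, define*

$$\kappa_F(A)=\sum_{S\subseteq E(F)}(-1)^{k-|S|}\Lambda_S(A).$$

*Then $\Lambda_G(A)=\kappa(A)[G]$ and $|\kappa_F(A)|\le(24d^2\|A\|_\infty)^k$. In particular $\kappa(A)\in\mathcal B$. Moreover, for every centered $A$, as $z\to0$,*

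$$\kappa_F(zA)=z^kc(F,A)+O(z^{k+1}),$$

$$c(F,A)=\sum_{\{S_1,\dots,S_m\}}(-1)^{m-1}(m-1)!\prod_{i=1}^m t(S_i,A),\tag{1}$$

*where the sum is over partitions of $E(F)$.*

*Proof.* Define $\kappa$ by the same formula for every edge set. Möbius inversion gives $\Lambda_G=\sum_{S\subseteq E(G)}\kappa_S$. The function $\Lambda$ is additive over components. Since $A$ is centered, it is also unchanged by deleting a pendant edge. Thus $\kappa_S=0$ unless $S$ is a loop.

For the bound, let $z$ be complex with $\|zA\|_\infty\le1/(6d^2)$. Fix a subgraph of $F$. Let $Z(U)$ be the value of $t(\cdot,1+zA)$ on its restriction to a vertex set $U$. Expanding the product gives, for $v\in U$,

$$Z(U)=Z(U-v)+\sum_S t(S,zA)\,Z(U\setminus V(S)),$$

where $S$ runs over the nonempty connected edge sets in $U$ that touch $v$. By induction on $|U|$, we have $Z(U)\ne0$ and

$$\left|\frac{Z(U)}{Z(U-v)}-1\right|\le\sum_{j\ge1}d^{2j}(6d^2)^{-j}2^j=\frac12 .$$

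A loop with $k$ edges has at most $k$ vertices. So each $\Lambda_S(zA)$ is analytic in this disc with modulus at most $k\log2$, and $|\kappa_F(zA)|\le4^k$ there.

Now give each edge its own variable $z_e$. The alternating sum retains exactly those monomials of $\log\sum_S t(S,A)\prod_{e\in S}z_e$ that involve every edge. The lowest is $\prod_ez_e$, with coefficient (1). Hence $\kappa_F(zA)$ vanishes to order at least $k$, and Schwarz's lemma gives the stated bound. □

The next lemma lets a small ferromagnetic factor absorb an approximation error on all graphs at once. Let $A_+(x,y)=xy/2$ on the uniform space $\{-1,1\}$.

**Lemma 4.2.** *For $a\in\mathcal B$ we have $|a[G]|\le\|a\|\,\Lambda_G(A_+)$. Also $0\le\Lambda_G(A_+)\le dn$.*

*Proof.* Add the edges of $G$ one at a time. Let $g_e$ be the length of the shortest cycle that $e$ creates, or $\infty$ if it creates none. Adding $e=uv$ increases $\Lambda$ by $\log(1+\frac12\langle x_ux_v\rangle)$, where the correlation is taken in the Ising model on the earlier edges.

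By Griffiths' inequalities (Griffiths, 1967), this correlation is nonnegative and is at least its value on a shortest path from $u$ to $v$. Therefore

$$\Lambda_G(A_+)\ge\sum_e\log(1+2^{-g_e}).$$

Every loop $F$ in $G$ contains an edge $e$ with $g_e\le e(F)$, namely the last edge of any of its cycles. Since $g_e\ge3$,

$$\sum_F(4d^2)^{-e(F)}N_F(G)\le\sum_e\sum_{k\ge g_e}4^{-k}\le\sum_e\log(1+2^{-g_e}).$$

This proves the first claim and nonnegativity. The upper bound follows from $1+A_+\le3/2$. □

## 5 PRESCRIBING LOOP WEIGHTS

Fix $L\ge3$. A *twin* consists of two odd cycles of equal length that either share exactly one vertex, or are disjoint and joined by a path. An *obstruction* is a loop with at most $L$ edges that is an even cycle or a twin. A graph is *$L$-clean* if it has no obstruction as a subgraph.

Three internally disjoint paths between two vertices always contain an even cycle. So in a clean loop with at most $L$ edges, any two cycles share at most one vertex, and the cycle lengths are odd and distinct.

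**Lemma 5.1.** *Given real numbers $p_j$ for the odd $j$ with $3\le j\le L$, there is a kernel $U$ with the following properties:*

1. *$t(C_j,U)=p_j$ for these $j$, and $t(C_j,U)\ge1$ for even $j$.*
2. *If no two cycles of $F$ share an edge, then $t(F,U)$ is the product of $t(C,U)$ over the cycles $C$ of $F$.*

*Proof.* On the uniform space $\mathbb Z_{2m+1}$, take

$$U(x,y)=1+2\sum_{a=1}^m\lambda_a\cos\frac{2\pi a(x-y)}{2m+1}.$$

By translation invariance, $t(F,U)$ factors over the blocks of $F$. A bridge contributes $1$, and $C_j$ contributes $1+2\sum_a\lambda_a^j$.

Consider the vectors $(\sum_a\lambda_a^j)_j$, indexed by the odd $j$ in question, as the finite list $(\lambda_a)$ varies. They form an additive group, since lists can be concatenated and negated. The group contains an open set, because the Jacobian at distinct positive $\lambda_a$ is a scaled Vandermonde matrix. It is therefore the whole space. □

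Let $A_0(x,y)=xy$, where $x=2$ with probability $1/3$ and $x=-1$ otherwise. This kernel is centered, and $t(F,A_0)=\prod_v\mathbb E\,x^{\deg v}>0$ for every loop $F$.

We also have $c(O,A_0)>0$ for every obstruction $O$. Formula (1) has just one nonzero term, unless $O$ consists of two cycles sharing a vertex. In that case positivity follows from $\mathbb Ex^4>(\mathbb Ex^2)^2$.

**Lemma 5.2.** *The functions $c(F,\cdot)$ on centered kernels, for nonisomorphic loops $F$, are linearly independent.*

*Proof.* Fix $F$. Give each vertex $u$ of $F$ a probability $\pi_u$, and give the remaining mass to one extra state. Let $X(u,v)=\xi_{uv}$ on the edges of $F$, and let $X$ vanish elsewhere. For every loop $F'$, the value $c(F',X\otimes A_0)$ is a polynomial in $\pi$ and $\xi$.

Consider the monomial $\prod_u\pi_u\prod_e\xi_e$. It arises in (1) only when the parts $S_i$ map injectively to disjoint vertex sets and together use each edge of $F$ once. Since $F$ is connected, there is only one part, and the map is an isomorphism. The coefficient is thus $|\mathrm{Aut}\,F|\,t(F,A_0)>0$ if $F'\cong F$, and zero otherwise. □

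**Proposition 5.3.** *Let $w$ be a rational vector supported on loops with at most $L$ edges, and let $\eta>0$ be rational. One can compute finitely many rational $a_i\ge0$ and centered kernels $A_i$, with rational values and probabilities and $\|A_i\|_\infty<1$, such that $f(G)=\sum_ia_i\Lambda_G(A_i)$ satisfies*

$$f(G)\ge w[G]\ \text{ for all }G,\qquad f(G)\le w[G]+\eta n\ \text{ for all $L$-clean }G.$$

*Proof.* Let $\mathbf 1_F$ denote the unit vector at $F$. Let $\mathcal N$ be the convex cone generated by the vectors

$$d^{2L}\mathbf 1_O\pm\mathbf 1_F,$$

where $O$ is an obstruction contained in a loop $F$ with at most $L$ edges. We allow $F=O$. Since $N_F\le d^{2L}N_O$, every $\nu\in\mathcal N$ satisfies $\nu[G]\ge0$, with equality for clean $G$.

We claim that $w$ lies in the closure of the convex cone

$$\mathcal C=\Big\{\sum_ia_i\kappa(A_i)-\nu:\ a_i\ge0,\ A_i\text{ centered},\ \|A_i\|_\infty\le\epsilon_0,\ \nu\in\mathcal N\Big\}.$$

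By the Hahn–Banach theorem, it suffices to show that any continuous linear functional $y$ that is nonpositive on $\mathcal C$ has $y_F=0$ whenever $e(F)\le L$. Here $y_F=y(\mathbf 1_F)$. The generators of $\mathcal N$ give

$$y_O\ge0,\qquad |y_F|\le d^{2L}y_O\quad\text{for }O\subseteq F,\ e(F)\le L.\tag{2}$$

We use induction on $k\le L$. Suppose $y_F=0$ for $e(F)<k$. Divide the inequality $y(\kappa(zA))\le0$ by $z^k$ and let $z\downarrow0$. By Lemma 4.1, the coordinates with more than $k$ edges have total norm $O(z^{k+1})$. Hence

$$\sum_{e(F)=k}y_F\,c(F,A)\le0\quad\text{for every centered }A.\tag{3}$$

By (2), $y_F=0$ if $F$ has $k$ edges and contains an obstruction with fewer edges. So only obstructions and clean loops remain in (3).

Replace $A$ by the centered kernel $A\otimes U$, with $U$ from Lemma 5.1. The remaining terms depend on $p=(p_j)$ as follows.

- For the even cycle $C_k$, the value $c(C_k,A)$ is multiplied by $t(C_k,U)\ge1$.
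- For a twin with cycles of length $j$, the value $c(F,A)$ is multiplied by $p_j^2$. There is at most one such twin with $k$ edges for each $j$.
- For a clean loop, $c(F,A\otimes U)$ is a multilinear polynomial in $p$, because the cycle lengths are distinct. Its constant term is zero, because any part $S_i$ with $t(S_i,A)\ne0$ contains a cycle. At $p=(1,\dots,1)$ it equals $c(F,A)$.

First take $A=A_0$ and $p=0$. If $k$ is even, (3) gives $y_{C_k}\le0$, so $y_{C_k}=0$ by (2).

Next keep $A=A_0$, let one $p_j$ tend to infinity, and set the others to zero. The coefficient of $p_j^2$ must be nonpositive. By (2), $y$ vanishes on the corresponding twin.

For any centered $A$, what remains of (3) is a nonpositive multilinear polynomial in $p$ without constant term. Its average over all choices $p_j=\pm1$ is zero, so it vanishes at $p=(1,\dots,1)$. Thus (3) is always an equality. Lemma 5.2 completes the induction and proves the claim.

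It remains to make this effective. Rational centered kernels are dense among centered kernels: approximate, recenter and rescale. The tail bound in Lemma 4.1 makes $\kappa$ continuous in the values and probabilities. It also lets us compute the norms below to any precision. We may therefore search through rational data until we certify

$$\Big\|\sum_ia_i\kappa(A_i)-\nu-w\Big\|<\eta',\qquad \eta'=\frac{\eta}{2d}.$$

The claim guarantees that the search ends. Append the kernel $A_+$ with coefficient $\eta'$. Lemma 4.2 gives

$$w[G]+\nu[G]\le f(G)\le w[G]+\nu[G]+\eta n,$$

which proves both inequalities. □

## 6 ENCODING A TEST WITH ODD CYCLES

A subgroup test may involve many overlapping cycles, which a clean graph cannot contain. We first rewrite the test so that the only cycles it counts are triangles.

### 6.1 REDUCTION TO TRIANGLES

Let $Y$ be a graph with vertex labels in a finite set $\Sigma$, adjacency matrix $\mu$, and $|Y|$ vertices. A *triangle form* is a function

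$$Q(Y)=\sum_y\alpha_1+\sum_{y,y'}\alpha_2\,\mu_{yy'}+\sum_{y,y',y''}\mu_{yy'}\mu_{yy''}\big(\alpha_3+\alpha_4\,\mu_{y'y''}\big),\tag{4}$$

where each coefficient is a rational number that depends only on the labels of the vertices in its term.

**Lemma 6.1.** *From a subgroup test one can compute $\Sigma$, a triangle form $Q$ and an integer $D_0$ such that:*

*(a) A finite action of cost $\epsilon$ yields a nonempty labelled graph $Y$ with $Q(Y)=\epsilon|Y|$. Its degrees are at most $D_0$, and distinct vertices within distance three have distinct labels.*

*(b) If every finite action has cost at least $\lambda$, then for every $D$, every labelled graph of maximum degree at most $D$ has $Q(Y)\ge\lambda|Y|/(D+1)$.*

*Proof.* Let $W_b$ be the set of group elements of length at most $b$, where $b\ge1$ is chosen so that $\mathcal W\subseteq W_b$. A *letter* is a generator or its inverse.

Consider functions $f$ from $W_b$ to a set of $|W_{3b}|$ colors. Say that $f'$ *continues $f$ along $w$* if $f'(v)=f(wv)$ whenever $v,wv\in W_b$. Let $\Sigma$ consist of those $f$ that continue themselves along every $w$ with $f(w)=f(1)$. The *color* of a vertex $y$ with label $f_y$ is $f_y(1)$.

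Charge each vertex $y$ the following penalties:

1. $(\deg_c(y)-1)^2$ for each color $c\ne f_y(1)$ in the range of $f_y$, where $\deg_c$ counts neighbors of color $c$.
2. One for each neighbor $y'$ such that, for some $w$, the color of $y'$ is $f_y(w)$ but $f_{y'}$ does not continue $f_y$ along $w$.
3. One for each ordered pair of nonadjacent neighbors of $y$ with distinct colors $f_y(w)$ and $f_y(ws)$, for some letter $s$ and $w,ws\in W_b$.

Let $Q_0$ be the total penalty, and put

$$Q=Q_0+\sum_y r\big(\{w\in\mathcal W:f_y(w)=f_y(1)\}\big).$$

This has the form (4).

For (a), color the points of the action greedily so that $x$ and $x\cdot w$ get different colors whenever they are distinct and $w\in W_{3b}$. Let $f_x(w)$ be the color of $x\cdot w$. Join $x$ to each $x\cdot w\ne x$ with $w\in W_b$. These labels lie in $\Sigma$, all penalties vanish, and the remaining assertions hold with $D_0=|W_b|$.

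For (b), call a vertex *good* if it has no penalty. At most $Q_0$ vertices are not good. For good $y$ and $w\in W_b$, define $y\circ w$ to be $y$ if $f_y(w)=f_y(1)$, and otherwise the unique neighbor of color $f_y(w)$. We claim that

$$(y\circ w)\circ s=y\circ(ws)\tag{5}$$

whenever $y$ and $y\circ w$ are good, $s$ is a letter, and $w,ws\in W_b$.

Put $y'=y\circ w$ and $y''=y\circ(ws)$. By rule 2, or by the definition of $\Sigma$ when $y'=y$, we have $f_{y'}(s)=f_y(ws)$. This is the color of $y''$. If it is also the color of $y'$, both sides of (5) equal $y'$. Otherwise $y'$ and $y''$ are adjacent, either because one of them is $y$ or by rule 3. Rule 1 at $y'$ then gives (5).

For each generator $s$, consider the map $y\mapsto y\circ s$, restricted to good vertices with good image. By (5), it is inverse to the corresponding map for $s^{-1}$. Extend it to a permutation of the vertices. This defines an action of the free group.

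If $y$ and all its neighbors are good, then (5) and induction on word length give $y\cdot w=y\circ w$ for every $w\in W_b$. In particular, $y\cdot w=y$ exactly when $f_y(w)=f_y(1)$. At most $(D+1)Q_0$ vertices are excluded, and each costs at most one. Hence $\lambda|Y|\le(D+1)Q(Y)$. □

### 6.2 REMOVING THE LABELS

**Proposition 6.2.** *Fix $d,g,B$ as in Theorem 3.1. From $\mathcal M$ one can compute $L$, a rational vector $w$ supported on loops with at most $L$ edges, and a rational $\gamma>0$, such that:*

*(a) If $\mathcal M$ does not halt, then $w[G]\ge0$ for all $G$.*

*(b) If $\mathcal M$ halts, then $w[G]\le-\gamma n$ for some $L$-clean finite cover $G$ of $B$ of girth at least $g$.*

*Proof.* Take the test and $\lambda$ from Theorem 2.1, and take $\Sigma,Q,D_0$ from Lemma 6.1.

*Choice of lengths.* Let $B_0$ be the graph left after repeatedly deleting leaves of $B$. It is connected, has minimum degree at least two, and is not a cycle. Its nonbacktracking edge matrix is therefore irreducible (Kotani and Sunada, 2000). The matrix is aperiodic by the assumption on cycle lengths. So there is an $\ell_0$ such that $B_0$ has nonbacktracking walks of every length at least $\ell_0$, with any prescribed first and last directed edges.

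Assign distinct odd lengths, each at least $\max(g,\ell_0)$, to the labels in $\Sigma$. Let $J$ be the largest.

Form a *hub* from a complete binary tree with at least $D_0$ leaves by attaching a stem to its root and subdividing every edge into $\ell_0$ edges. Call the leaves of the binary tree *ports*. They all lie at the same distance $h$ from the free end of the stem. Choose an odd $m>6h+3J$, and put

$$\ell=m+2h,\qquad L=3\ell+3J<4m.$$

*Definition of $w$.* In any graph $G$, a *marker* is a cycle whose length is assigned to a label. The marker carries that label. A *link* between distinct markers is a path of length $\ell$ from one to the other with no interior vertex on either. Let $\mu_{yy'}$ count the links from $y$ to $y'$, with $\mu_{yy}=0$. The row sums of $\mu$ are at most $D=J^2d^{\ell+J}$.

Let $Q(\mu)$ denote (4) evaluated on this matrix. Since the row sums are bounded, we can compute a rational $C$ such that lowering one symmetric pair of entries to $1$ changes $Q$ by at most $C$. With $\delta=\lambda/(D+1)$, consider

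$$Q(\mu)+C\sum_{y,y'}\mu_{yy'}(\mu_{yy'}-1)-\delta\cdot\#\{\text{markers}\}.\tag{6}$$

This is a weighted count of configurations of at most three markers and at most three links. The union of each configuration is a loop with at most $L$ edges. Grouping configurations by their union writes (6) as $w[G]$, for a computable rational vector $w$ that does not depend on $G$.

*Proof of (a).* Let $Y$ be the labelled graph on the markers with adjacency matrix $\min(\mu,1)$. By the choice of $C$ and Lemma 6.1(b),

$$w[G]\ge Q(Y)-\delta|Y|\ge0.$$

*A skeleton for (b).* Take $Y$ from Lemma 6.1(a) with $Q(Y)\le\delta|Y|/2$. For each vertex of $Y$, make a cycle of the length assigned to its label. Attach a hub by identifying the free end of its stem with one vertex of this cycle. For each edge of $Y$, join unused ports of the two hubs by a path of $m$ edges, called a *wire*.

The wires of any cycle other than the intended markers form a closed trail in $Y$, so there are at least three of them. If the cycle has at most $L<4m$ edges, there are exactly three. Distances between ports of a hub are even, so the cycle is odd. It is also longer than $J$. Thus there are no unintended markers and no even cycles with at most $L$ edges.

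There are no twins with at most $L$ edges either. Two edge-disjoint cycles through wires need at least $6m$ edges. Two markers of equal length have the same label, so any path between them uses at least four wires. The skeleton is therefore $L$-clean.

A link uses exactly one wire. Hence $\mu$ is the adjacency matrix of $Y$, and (6) is at most $-\delta|Y|/2$.

*Completion to a cover.* The skeleton has maximum degree three. It is a union of chains of length at least $\ell_0$, with interior vertices of degree two and ends of degree one or three. Map all these ends to one vertex of $B_0$ of degree at least three, assigning distinct outgoing edges at each end. Map the chains to nonbacktracking walks. This gives a locally injective homomorphism to $B$.

Add isolated vertices until all vertices of $B$ have equally many preimages. Over each edge $uv$ of $B$ we now have a partial matching. Pair up its unmatched vertices arbitrarily.

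Fix a finite cover $\Gamma$ of $B$ with girth greater than $L+1$. One exists because free groups are residually finite, and it can be found by search. For each pair $u',v'$, take a fresh copy of $\Gamma$, delete one edge $u''v''$ lying over $uv$, and add the edges $u'v''$ and $u''v'$. The result is a cover $G$ of $B$.

A loop that meets one of the added copies contains either a cycle of $\Gamma$ or a path from $u''$ to $v''$ in $\Gamma-u''v''$. Both have more than $L$ edges. So $G$ has the same loops with at most $L$ edges as the skeleton. It is clean, has girth at least $g$, and satisfies $w[G]\le-\delta|Y|/2$.

Finally, $n\le C'|Y|$ for a constant $C'$ computable from $B$, $\Gamma$, the hub, $J$ and $m$. Take $\gamma=\delta/(2C')$. □

*Proof of Theorem 3.1.* Apply Proposition 5.3 to the vector $w$ of Proposition 6.2, with $\eta=\gamma/2$. If $\mathcal M$ does not halt, then $f(G)\ge0$ for all $G$. If it halts, then $f(G)\le-\gamma n/2$ for the cover just constructed.

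Choose an integer $R\ge2K/\gamma$ such that every $Ra_i$ is an integer. Duplicate states so that each $A_i$ lives on a uniform space, and set

$$\psi=\bigotimes_i(1+A_i)^{\otimes Ra_i}.$$

This matrix is symmetric, positive, rational and balanced. If it has $q$ rows, then $\Phi_G(\psi)=n\log q+Rf(G)$. Both claims follow. □

## 7 OTHER RELATED WORK

That local algorithms cannot distinguish a network from its covers goes back to Angluin (1980). Vontobel (2013) expressed the Bethe approximation as an average over covers. Ruozzi (2012) used this to prove the lower bound for attractive binary models conjectured by Sudderth et al. (2008). Theorem 3.1 shows that no algorithm recognizes all potentials for which BP is a lower bound on graphs of degree at most $d$.

Minimizing a partition function over regular graphs is a standard problem in extremal combinatorics; see Zhao (2017) and Csikvári (2016). The known answers depend on the potential. The number of independent sets, normalized per vertex, is minimized by $K_{d+1}$ (Cutler and Radcliffe, 2014), and by the Petersen graph among triangle-free cubic graphs (Perarnau and Perkins, 2018). For bipartite $G$, the inequality in Theorem 3.1(a) is Sidorenko's inequality for the target $\psi$. A counterexample to Sidorenko's conjecture was recently announced (OpenAI, 2026). Our construction depends on odd cycles and is independent of it.

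Hatami and Norine (2011) proved that linear inequalities between homomorphism densities of dense graphs are undecidable. That problem becomes decidable once any positive error is allowed. Csóka (2012) proved an undecidability result for the neighborhood statistics of bounded-degree graphs. Our source of undecidability with a gap is Theorem 2.1. The contribution here is its transfer to the partition function of one positive potential.

The expansion in Lemma 4.1 is a standard cluster expansion, related to the loop series of Chertkov and Chernyak (2006). Its convergence proof follows the induction of Dobrushin (1996). Lemma 5.2 is a variant of the independence of subgraph densities (Erdős et al., 1979). Tensor products were used to control signed subgraph densities by Thomason (1997), and the positivity of even cycles is central to Lovász (2011).

The closest precedent for Proposition 5.3 is due to Borgs et al. (2013), who recover subgraph counts from weak-coupling log partition functions. Such a recovery may subtract one log partition function from another. Building a single model permits only addition, which is why we need the restriction to clean graphs.

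## 8 EXAMPLES AND CONSEQUENCES

### 8.1 REGULAR GRAPHS

Fix $d,g\ge3$. Let $\phi^-(\psi)$ be the infimum of $\Phi_G(\psi)/n$ over $d$-regular graphs of girth at least $g$. For $g=4$, the corresponding supremum equals $\Phi_{K_{d,d}}(\psi)/(2d)$ (Sah et al., 2020).

**Corollary 8.1.** *Let the input range over symmetric positive rational matrices $\psi$ of all sizes.*

*(a) No algorithm approximates $\phi^-(\psi)$ within a fixed additive constant.*

*(b) Suppose an algorithm always returns a rational $\Psi(\psi)\le\phi^-(\psi)$. For every positive integer $K$, there is a balanced $\psi$ with $\Psi(\psi)\le\log q-K$, although $\Phi_G(\psi)\ge n\log q$ for every graph of maximum degree at most $d$.*

*Proof.* Use Theorem 3.1 with $B=K_{d+1}$. Then $\phi^-\ge\log q$ if $\mathcal M$ does not halt, and $\phi^-\le\log q-K$ if it does. This proves (a). If (b) failed for some $K$, then $\mathcal M$ would run forever exactly when $\Psi(\psi)>\log q-K$. Non-halting would then be semidecidable, which is false. □

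The same holds for unweighted homomorphism counts.

**Corollary 8.2.** *No algorithm, given a simple graph $H$, approximates $\inf_G\hom(G,H)^{1/n}$ within a fixed factor. The infimum is over $d$-regular graphs of girth at least $g$.*

*Proof.* Rescale $\psi$ so that its entries lie in $[\rho,1)$ for some $\rho>0$. This shifts $\phi^-$ by a known amount.

For large $M$, find a graph $H$ on $[q]\times[M]$ with the following property. Any $j\le d$ distinct vertices, in classes $a_1,\dots,a_j$, have $(1\pm\frac14)M\prod_i\psi(a_i,a)$ common neighbors in each class $a$. A random graph with edge probabilities $\psi$ has this property with high probability, so a search succeeds. We show that for $M$ large in terms of $d$ and $\rho$,

$$2^{-n}\le\frac{\hom(G,H)}{M^ne^{\Phi_G(\psi)}}\le2^n.$$

Fix the class $x_v$ of each vertex of $G$, and choose the images in order. Let $b_v=M\prod_u\psi(x_u,x_v)$, with the product over earlier neighbors of $v$. Then $b_v\ge M\rho^d$.

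For the lower bound, avoid the images of earlier vertices within distance two. This leaves at least $\frac34b_v-d^2\ge b_v/2$ choices at each step.

For the upper bound, let $T$ be the set of vertices that repeat such an image. A vertex of $T$ has at most $d^2$ choices, a neighbor of $T$ has at most $M$, and every other vertex has at most $\frac54b_v$. Summing over $T$ gives at most

$$\Big(\frac54\Big)^n\Big(1+\frac{d^2\rho^{-d(d+1)}}{M}\Big)^n\prod_vb_v\le2^n\prod_vb_v.$$

Sum over the classes and apply Corollary 8.1(a). □

### 8.2 FROM THE TRIANGLE TO THE GRID

Liu and Ihler (2010) illustrate their bounds on a triangle and on a grid. With the number of states unrestricted, these two graphs fall on opposite sides of a dichotomy.

**Corollary 8.3.** *Fix a connected graph $B$. The input is an alphabet and a positive rational potential for each edge. If $B$ has at most one cycle, then $\Phi^-$ is computable to any precision. Otherwise it cannot be approximated within any fixed additive constant.*

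*Proof.* If $B$ is a tree, then $\Phi^-=\Phi$.

If $B$ has one cycle, sum out the attached trees and multiply the potentials around the cycle to obtain a positive matrix $T$. Every cover is a disjoint union of $k$-fold unrollings of the cycle, so

$$\Phi^-=\inf_k\frac1k\log\operatorname{tr}T^k.$$

The ratio of any two entries of $T^k$ is at most $(\max T/\min T)^2$. Hence $\operatorname{tr}T^k$ is within a computable constant factor of the $k$th power of the Perron eigenvalue. The terms therefore converge at a computable rate, and the infimum is computable.

Otherwise, choose two edges $e_1,e_2$ outside a spanning tree. Replace $e_1$ by a path of $j$ edges, with $j$ chosen to make the lengths of the two fundamental cycles coprime. Apply Theorem 3.1 to the resulting graph $B'$.

On $B$, put the matrix power $\psi^j$ on $e_1$ and put $\psi$ on all other edges. Summing out the subdivision vertices identifies the covers of $B'$ with those of $B$ and preserves their partition functions. So $\Phi^-\ge|V(B')|\log q$ if $\mathcal M$ does not halt, and $\Phi^-\le|V(B')|(\log q-K)$ if it does. □

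The smallest uncomputable case has four variables: two triangles sharing an edge.

## 9 CONCLUSION

We have shown that, when the number of states is unrestricted, cover-invariant lower bounds can always be tightened. Any algorithm that produces them is arbitrarily far from optimal on some model, even one on which loopy BP already gives a valid lower bound. For a single symmetric potential on triangle-free regular graphs, this separates lower bounds sharply from upper bounds.

Our potentials have very large alphabets, and the proof says nothing about a fixed number of states. It also leaves open the case of a single symmetric potential on bipartite regular graphs, and the limit in which the girth tends to infinity for a fixed potential.
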